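# A Square-Root Law for Online Fractional Knapsack with Imperfect Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online fractional knapsack with item densities in $[1,\theta]$, for deterministic algorithms that ask $k$ adaptive yes/no queries about the input, at most $H$ of which are answered incorrectly. The known bounds on the distance of the competitive ratio from 1 [Angelopoulos and Kamali, MFCS 2023] are quadratically apart, even if $H=0$. We show that for all fixed $\theta>1$ and $H$, as $k\to\infty$, the optimal ratio is
$$1+(1+o(1))\sqrt{\Big(\ln\theta-1+\frac1\theta\Big)\,2^{-k}\sum_{j\le H}\binom kj}.$$

For arbitrary $\theta,k,H$, we determine the distance from 1 up to absolute constant factors, in terms of the values of two Rényi-Ulam games. For fixed $\theta$, this gives the exact exponent of convergence for every error fraction below $1/3$, and shows that the ratio stays away from 1 if $H\ge k/3$. Last, we consider algorithms that must remain $r$-competitive under arbitrary responses. For fixed $\theta$, $r>1+\ln\theta$ and error fraction below $1/3$, their optimal ratio approaches its limit at a doubly exponential rate in $k$.

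**Keywords** Online computation, fractional knapsack, advice complexity, noisy queries, Rényi-Ulam games.

## 1 Introduction

A basic question in online computation is how much a limited amount of information about the future is worth. In *advice complexity*, this information is a short, error-free string; see [6] for the integral knapsack problem and [7] for time-series search. In the *untrusted advice* model [2], the algorithm must also retain a guarantee when the string is chosen by an adversary.

The *imperfect advice* model, studied by Angelopoulos and Kamali [1], lies between these extremes. The advice consists of the responses to $k$ binary queries, and the algorithm must tolerate up to $H$ wrong responses. By means of games with a lying responder, [1] obtained upper and lower bounds for time-series search, online bidding and fractional knapsack. In the first two problems, the advice describes a single number. In the third it must describe both a price and a quantity, and here the optimal ratio was open even for error-free advice.

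### 1.1 Fractional knapsack with imperfect advice

Items arrive online, each with a size in $(0,1]$ and a *density* (value per unit of size) in $[1,\theta]$, for a known $\theta>1$. The algorithm irrevocably packs a fraction of each item into a knapsack of capacity 1. Its competitive ratio is the supremum of $\mathrm{OPT}/\mathrm{ALG}$. Without advice, the optimal ratio is $1+\ln\theta$ [14].

Let $\mathrm{Cr}(k,H)$ be the infimum of the ratios of deterministic algorithms that ask $k$ adaptive *subset queries* (arbitrary yes/no questions about the input) and tolerate $H\le k$ wrong responses. We write
$$\lambda=\ln\theta,\qquad \kappa=\ln\theta-1+\frac1\theta,\qquad V=\sum_{j=0}^H\binom kj,\qquad L=\frac{2^k}{V}.$$

The algorithm of [1] rounds two parameters: the critical density of the optimal solution, and the space this solution gives to that density. For fixed $\theta$ and a large number $N\le L$ of advice values, its guarantee is about $1+1.57\sqrt{\lambda/N}$ [1, Theorem 10]. In contrast, the lower bound [1, Theorem 11] is at most $\theta^{1/L}\approx1+\lambda/L$.

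Other work concerns predictions whose size is not restricted, such as item frequencies [4, 10] or the critical density [8]. In particular, Daneshvaramoli et al. [8] showed that knowing the critical density exactly gives ratio 2, and that knowing an interval $[a,b]$ that contains it gives ratio $2+\ln(b/a)$. To our knowledge, the gap in [1] has remained open.

### 1.2 Contribution

We begin in Section 3 with a warm-up, which shows that
$$1+\lambda/L\le \mathrm{Cr}(k,H)\le \lambda/L+2H+2.$$
This is asymptotically tight for fixed $k,H$ and $\theta\to\infty$.

Section 4 contains our main result. For every fixed $H$,
$$\mathrm{Cr}(k,H)=1+(1+o(1))\sqrt{\kappa/L}\qquad\text{as } L/(1+\lambda)\to\infty,$$
uniformly in $\theta$. Thus, for fixed $\theta$, ratio $1+\epsilon$ requires asymptotically twice as many advice bits as the lower bound of [1] suggests. For the upper bound, we replace the two rounded parameters by a single one, namely the shift of a sine-shaped quota. For the lower bound, we define a measure on a family of three-phase inputs, and bound the measure on which any one online algorithm can be nearly optimal.

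Section 5 treats arbitrary tolerance. Here we determine $\mathrm{Cr}(k,H)-1$ up to absolute constant factors, in terms of two game values, but we do not obtain the leading constant. It follows that, for fixed $\theta$, exponential convergence to 1 holds precisely for error fractions below $1/3$. This corrects the range $H<k/2$ stated in the introduction of [1].

Section 6 addresses robustification, which [1] carried out only for its other two problems. We determine the rate at which robust algorithms approach their limiting ratio.

Several of our tools come from earlier work. Quota algorithms are the nested booking limits of revenue management, whose competitive analysis is due to Ball and Queyranne [3]. Increasing sequences are the standard hard inputs [9, 14], and such sequences followed by one more item appear in [1]. Mixtures of fractional algorithms are used in [8, 10].

## 2 Games with a lying responder

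A questioner asks $k$ adaptive subset queries about an unknown $x\in\{1,\dots,n\}$, and at most $H$ responses are wrong. Let $\ell(n)$ be the least integer such that the questioner can always output a list of at most $\ell(n)$ elements that contains $x$. Let $\mu=\mu(k,H)$ be the largest $n$ with $\ell(n)=1$. Clearly $\mu(k,0)=2^k$. We use the following known results, in which $\mathcal H$ is the binary entropy function.

**Lemma 1.**

(a) [5, 12] We have $\mu\le L$. For fixed $H$ and $k\to\infty$, we have $\mu=(1-o(1))L$.

(b) [5, 15] If $H\ge k/3$, then $\mu\le2$. If $H=\lfloor\tau k\rfloor$ for a fixed $\tau\in[0,1/3)$, then $\log_2\mu=(C(\tau)+o(1))k$, where
$$C(\tau)=\begin{cases}1-\mathcal H(\tau),&\tau\le\frac{3-\sqrt5}{4},\\[2pt](1-3\tau)\log_2\frac{1+\sqrt5}{2},&\text{otherwise.}\end{cases}$$

We also need the weighting strategy of Rivest et al. [11], in the following form.

**Lemma 2.** With $k$ comparison queries and at most $H$ wrong responses, an unknown $x\in[0,\lambda]$ can be confined to at most $H+1$ intervals of total length $\lambda/L$.

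*Proof.* When $t$ queries remain, give weight $\sum_{j\le H-i}\binom tj$ to each point that contradicts $i$ responses. The initial total weight is $\lambda V$. The totals after "yes" and after "no" add up to the current total, and by continuity some comparison makes them equal. The surviving set therefore has length $\lambda V/2^k$.

The number of responses that $x$ contradicts has the form $i_1(x)+i_2(x)$, with $i_1$ non-decreasing and $i_2$ non-increasing. Hence the surviving set is the union of the $H+1$ intervals $\{i_1\le j,\ i_2\le H-j\}$. ∎

Fixing the $k$ responses turns an algorithm with advice into an online algorithm without advice, which we call a *branch*. For a given $c$, a branch *serves* an input if its profit is at least $\mathrm{OPT}/c$.

**Lemma 3.** If an algorithm with imperfect advice has ratio at most $c$, then:

(a) every input is served by at least $V$ of its $2^k$ branches;

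(b) among any $n$ inputs, some branch serves at least $\ell(n)$, hence at least two if $n>\mu$.

Conversely, if every input is served by one of $\mu$ fixed online algorithms, then $\mathrm{Cr}(k,H)\le c$.

*Proof.* For a fixed input, distinct sets of error positions give distinct response strings, which shows (a). For (b), the questioner simulates the queries and lists the inputs served by the resulting branch. For the converse, we use the queries to identify an algorithm that serves the input. ∎

## 3 A warm-up: A wide range of densities

We first introduce notation that is used throughout. Let $\Delta=1-1/\theta$, so that $\lambda/(1+\lambda)\le\Delta\le\min\{1,\lambda\}$. We have $\kappa=\int_0^\lambda(1-e^z/\theta)\,dz$, where the integrand is concave and decreases from $\Delta$ to 0. Therefore
$$\frac{\lambda\Delta}{2}\le\kappa\le\lambda\Delta,\qquad \frac{1+\lambda}{4}\le\frac{\kappa}{\Delta^2}\le1+\lambda. \tag{1}$$

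**Loss at a price.** For a given input, let $S(t)$ be the total size of the items of density greater than $t$, and define the *room* $Y(t)=1-S(t)$. The room is non-decreasing and right-continuous, with $Y(\theta)=1$. For every $p\in[1,\theta]$,
$$\mathrm{OPT}=\int_0^\theta\min\{1,S(t)\}\,dt\ \le\ B(p):=p+\int_p^\theta S(t)\,dt.$$

Consider a packing that leaves free space $f$. Let $X(t)$ be its accepted size of density at most $t$, and let $J(t)$ be its rejected size of density greater than $t$. The accepted size of density greater than $t$ is $1-f-X(t)=S(t)-J(t)$, and its integral over $[0,\theta]$ is the profit. Hence
$$Y(p)=X(p)+f-J(p),\qquad B(p)-\mathrm{ALG}=pf+\int_1^pX(t)\,dt+\int_p^\theta J(t)\,dt. \tag{2}$$
Since $B(p)\ge\max\{p,\mathrm{OPT}\}$, for $0\le\epsilon<1$ we have
$$B(p)-\mathrm{ALG}\le\epsilon p\quad\Longrightarrow\quad \mathrm{ALG}\ge(1-\epsilon)\,\mathrm{OPT}. \tag{3}$$

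**Ramps.** For a *base* $\beta>1$, let $d_i=\beta^i$ and $\nu=1-1/\beta$. The *ramp* $\sigma_i$ consists of unit-size items of densities $d_0,\dots,d_i$, in this order.

For an online algorithm, write its profit on $\sigma_i$ as $\rho_id_i$, and its used capacity as $u_i=\rho_i+a_i$. Then $\int_1^{d_i}X(t)\,dt=a_id_i$, so $a_i$ measures the capacity wasted on earlier items. Since $\rho_{i+1}=\rho_i/\beta+u_{i+1}-u_i$, we obtain
$$a_0=0,\qquad a_{i+1}-a_i=\nu\rho_i,\qquad \rho_i+a_i\le1. \tag{4}$$

**Mixtures.** Given online algorithms with weights that sum to 1, we can simulate all of them and accept the weighted average of the amounts they accept. This is a feasible deterministic algorithm, whose profit is the weighted average of their profits. Let $\mathrm{GR}_t$ be the greedy algorithm that accepts items of density at least $t$ until the knapsack is full.

The *critical density* $d^*$ is the least $d\in[1,\theta]$ with $Y(d)\ge0$. For a single interval, the following bound is due to [8].

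**Lemma 4.** If $\ln d^*$ is known to lie in one of $m$ subintervals of $[0,\lambda]$, of total length $\Lambda$, then ratio $\Lambda+2m$ is achievable.

*Proof.* For each interval, with endpoints $\alpha\le\alpha'$, give weight 1 to $\mathrm{GR}_{e^\alpha}$, and weight $dx$ to $\mathrm{GR}_{e^x}$ for $x\in[\alpha,\alpha'+1]$. The total weight is $\Lambda+2m$. It suffices to show that, before normalization, the interval that contains $\ln d^*$ contributes at least $\mathrm{OPT}$.

If the input has total size less than 1, then $\alpha=0$ and $\mathrm{GR}_1$ is optimal. Otherwise every $\mathrm{GR}_t$ with $t\le d^*$ fills the knapsack, so these algorithms contribute at least $e^\alpha+\int_\alpha^{\ln d^*}e^x\,dx=d^*$. Moreover, an item of density $d>d^*$ is fully accepted by every $\mathrm{GR}_t$ with $d^*<t\le d$. These algorithms have weight at least $\min\{1,\ln(d/d^*)\}\ge1-d^*/d$. The total is thus at least $B(d^*)$. ∎

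**Theorem 5.** Let $\ell=\ell(\lfloor\lambda\rfloor+1)$. For all $\theta>1$ and $0\le H\le k$:

(i) $1+\lambda/L\le\mathrm{Cr}(k,H)\le\lambda/L+2H+2$;

(ii) $1+(1-1/e)(\ell-1)\le\mathrm{Cr}(k,H)\le3\ell$;

(iii) if $H\ge k/3$, then $\mathrm{Cr}(k,H)\ge2-\theta^{-1/2}$.

*Proof.* We first show the upper bounds. For (i), combine Lemmas 2 and 4. For (ii), divide $[0,\lambda]$ into $\lfloor\lambda\rfloor+1$ equal intervals, find a list of $\ell$ of them that covers $\ln d^*$, and apply Lemma 4.

For the lower bounds, suppose that a branch of an algorithm of ratio $c$ serves $t\ge1$ ramps of a common base. Applying (4) at the last of them gives
$$c\ge1+(t-1)\nu.$$
For (i), take $\beta=\theta^{1/n}$. By Lemma 3(a), some branch has $t\ge(n+1)/L$, and $n\nu\to\lambda$ as $n\to\infty$. For (ii), take $\beta=e$ and use Lemma 3(b). For (iii), take $\beta=\sqrt\theta$. There are three ramps and $\mu\le2$, so some branch has $t\ge2$. ∎

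## 4 The square-root law

### 4.1 Upper bound

A *quota* is a non-decreasing function $q:[1,\theta]\to[0,1]$. The algorithm $A_q$ accepts as much of each item as it can, subject to $X(d)\le q(d)$ for all $d$. Let $R(p)=\int_1^pq(t)\,dt$.

**Lemma 6.**

(a) If $A_q$ rejects part of some item, then there is a $p\in[1,\theta]$ such that its free space equals $Y(p)-q(p)$, and
$$B(p)-\mathrm{ALG}\le R(p)+p\,(Y(p)-q(p)).$$

(b) If $A_q$ fills the knapsack, then every $p\in[1,\theta]$ satisfies $q(p)\ge Y(p)$, and
$$B(p)-\mathrm{ALG}\le R(p)+(\theta-p)(q(p)-Y(p)).$$

*Proof.* For (a), let $d$ be the largest density of an item that is not fully accepted. Since $X$ is a right-continuous step function and $q$ is non-decreasing, $q-X$ attains its minimum on $[d,\theta]$. Once that item has been processed, this minimum is 0. Thus $X(p)=q(p)$ for some $p\ge d$, and the equality persists to the end. We have $J(p)=0$, so the claim follows from (2).

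For (b), we have $f=0$. By (2), every $t\ge p$ satisfies $0\le J(t)\le J(p)\le q(p)-Y(p)$, and the claim again follows from (2). ∎

#### 4.1.1 Algorithm and analysis

The candidate algorithms are shifts of one quota along the axis of log-densities. Lemma 6 identifies two losses: the area under the quota, and the vertical gap to the neighboring shift, which is proportional to the slope of the quota. Their sum is constant when the quota is a sine.

Let $g(t)=0$ for $t\le0$, $g(t)=\sin t$ for $0\le t\le\pi/2$, and $g(t)=1$ for $t\ge\pi/2$. Let $G(t)=\int_{-\infty}^tg$. Then
$$g(t+h)-g(t)\le h\,(1-G(t))\qquad\text{for all } t\le\pi/2,\ h\ge0. \tag{5}$$
For $t\le0$, this holds because $g$ is 1-Lipschitz. For $t\ge0$, it holds because $g$ is concave on $[0,\infty)$ and $1-G(t)=\cos t$.

Fix an integer $M\ge12$ and $0<\epsilon\le\Delta/M^2$. Define
$$w(z)=\max\Big\{1-\frac{e^z}{\theta},\ \frac\Delta M\Big\},\qquad z_1=-\frac{\pi\epsilon}{2},\qquad z_{j+1}=z_j+\frac{\epsilon^2}{w(z_j)},$$
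and let $N$ be the least integer with $z_{N+1}\ge\lambda$. On $[1,\theta]$, define the quotas $q_j$ and the *boundaries* $b_j$ by
$$q_j(d)=g\Big(\frac{\ln d-z_j}{\epsilon}\Big),\qquad b_j(d)=g\Big(\frac{\ln d-z_j}{\epsilon}+\epsilon\Big).$$

The *index* of an input is the largest $j$ such that $Y\le b_j$ on all of $[1,\theta]$. The boundaries are non-increasing in $j$, with $b_1\equiv1$ and $b_{N+1}(\theta)\le g(\epsilon)<Y(\theta)$. Hence the index lies in $\{1,\dots,N\}$. The algorithm uses its queries to find the index $j$, and then runs $A_{q_j}$.

**Lemma 7.** We have $N\le(1+3/M)\kappa/\epsilon^2$. On every input of index $j$, the profit of $A_{q_j}$ is at least $(1-(1+1/M)\epsilon)\,\mathrm{OPT}$.

*Proof.* Each step $z_{j+1}-z_j$ is at most $\epsilon^2M/\Delta\le\epsilon$, and $w$ is non-increasing. Therefore
$$N\epsilon^2=\sum_{j\le N}w(z_j)(z_{j+1}-z_j)\le\int_{-3\epsilon}^{\lambda}w(z)\,dz\le3\epsilon(\Delta+3\epsilon)+\kappa+\frac{\lambda\Delta}{M}.$$
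By (1), the first term is at most $6\Delta^2/M^2\le12\kappa/M^2\le\kappa/M$, and the last is at most $2\kappa/M$. This proves the bound on $N$.

We now bound the profit. If nothing is rejected, the algorithm is optimal, so assume otherwise. For a price $p$, put $t=(\ln p-z_j)/\epsilon$. Substituting $d=e^x$ in the integral that defines $R$ gives $R(p)\le\epsilon pG(t)$. We consider two cases.

*The knapsack is not full.* Take $p$ from Lemma 6(a). Then $g(t)=q_j(p)<Y(p)\le1$, so $t<\pi/2$. Since $Y(p)\le b_j(p)=g(t+\epsilon)$, inequality (5) gives
$$B(p)-\mathrm{ALG}\le\epsilon pG(t)+p\,(g(t+\epsilon)-g(t))\le\epsilon p.$$

*The knapsack is full.* By the maximality of $j$, there is a $p$ with $Y(p)>b_{j+1}(p)$. Put $w=w(z_j)$ and $h=\epsilon(1-w)/w\le1/M$. Then $b_{j+1}(p)=g(t-h)<1$, so $t-h<\pi/2$.

By Lemma 6(b), $q_j(p)\ge Y(p)>0$. Hence $p>e^{z_j}\ge(1-w)\theta$, which gives $\theta-p\le pw/(1-w)=\epsilon p/h$. From Lemma 6(b) and (5),
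$$B(p)-\mathrm{ALG}\le\epsilon pG(t)+\frac{\epsilon p}{h}\,(g(t)-g(t-h))\le\epsilon p\,(1+G(t)-G(t-h))\le\epsilon p\,(1+h).$$

In both cases, (3) completes the proof. ∎

**Theorem 8.** For every integer $M\ge12$, if $\mu\ge2M^4(1+\lambda)$, then
$$\mathrm{Cr}(k,H)\le1+(1+3/M)\sqrt{\kappa/\mu}.$$

*Proof.* Take $\epsilon=\sqrt{(1+3/M)\kappa/\mu}$. By (1), $\epsilon\le\Delta/M^2$. Lemma 7 gives $N\le\mu$, so the index can be identified. With $\epsilon'=(1+1/M)\epsilon\le2/M^2$, the ratio exceeds 1 by at most
$$\frac{\epsilon'}{1-\epsilon'}\le\frac{(1+\frac1M)(1+\frac{3}{2M})}{1-2/M^2}\sqrt{\frac\kappa\mu}\le\Big(1+\frac3M\Big)\sqrt{\frac\kappa\mu}.\qquad∎$$

### 4.2 Lower bound

We first give the intuition. A hard input is a ramp followed by two denser items, which leave room $y$ for the last item of the ramp. To serve this input, a branch must have used about $y$ of its capacity by the end of the ramp. By (4), its waste then grows at rate about $y$ if the ramp continues instead. The larger the waste, the shorter the interval of values of $y$ that the branch can still serve.

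The two final items have different roles. The first is large and only slightly denser than the ramp, so it changes $y$ while barely affecting $\mathrm{OPT}$. The second is small and very dense, so it penalizes any lack of space.

**Theorem 9.** For every integer $M\ge12$, if $L\ge M^{12}(1+\lambda)$, then
$$\mathrm{Cr}(k,H)\ge1+(1-5/M)\sqrt{\kappa/L}.$$

*Proof.* Consider an algorithm of ratio $c$, and let $\epsilon=(1+2/M)(c-1)$. It suffices to show that $\epsilon\ge(1-3/M)\sqrt{\kappa/L}$. By (1), $\sqrt{\kappa/L}\le\Delta/M^6$, so we may assume that $\epsilon<\Delta/M^6$.

*The inputs.* Take ramps of base $\theta^{1/n}$, where $n$ will tend to infinity. Let
$$D_i=\min\{\theta,Md_i\},\qquad w_i=1-d_i/D_i.$$
We use only indices $i$ with $w_i\ge\Delta/M$; all of them satisfy $i<n$. For
$$m\in\Big\{0,\frac1{M^2},\dots,1-\frac1{M^2}\Big\},\qquad 0<\delta\le\frac1{M^2}-\frac1{M^3},$$
put $y=1-m-\delta$. The input $\sigma_{i,y}$ consists of, in order:

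1. the ramp $\sigma_i$;
2. an item of size $m$ and density $d_i+(D_i-d_i)/M^2$, omitted if $m=0$;
3. an item of size $\delta$ and density $D_i$.

The possible values of $y$ form a set $E\subseteq[0,1]$ of measure $1-1/M$. It has one interval for each $m$, and these intervals are separated by gaps of length $1/M^3$. Moreover,
$$\mathrm{OPT}(\sigma_{i,y})=B(d_i)=d_i+(m/M^2+\delta)(D_i-d_i)\le(1+2/M)\,d_i.$$
Hence a branch that serves $\sigma_{i,y}$ has $B(d_i)-\mathrm{ALG}\le\epsilon d_i$.

*The inputs served by one branch.* Fix a branch and an index $i$, and put $s=\epsilon-a_i$. Suppose that the branch serves $\sigma_{i,y}$. Let $f$ be its final free space, and let $J_1,J_2$ be the amounts it rejects of the two final items. From (2),
$$f+\frac{w_i}{1-w_i}\Big(\frac{J_1}{M^2}+J_2\Big)\le s,\qquad y=u_i+f-J_1-J_2. \tag{6}$$
In particular $s\ge0$, and
$$u_i-sM^2\,\frac{1-w_i}{w_i}\le y\le u_i+s.$$
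This range has length at most $M^2\epsilon/w_i\le M^3\epsilon/\Delta<1/M^3$. Therefore all inputs that the branch serves at index $i$ have the same $m$.

Since the branch is online, these inputs also have the same $J_1$. Applying (6) once more, their values of $y$ lie in the interval
$$I_i=\Big[u_i-J_1-s\,\frac{1-w_i}{w_i},\ \ u_i-J_1+s\Big].$$
This interval has length $(\epsilon-a_i)/w_i$, and each of its points satisfies $y-\epsilon\le u_i-a_i=\rho_i$. If the branch serves no input at index $i$, let $I_i$ be empty.

*The measure.* Give the pairs $(i,y)$ the measure $\nu w_i(y-\epsilon)_+\,dy$, where $x_+=\max\{x,0\}$. By (4), the intervals of one branch have total measure at most
$$\sum_{i<n}(\epsilon-a_i)_+\,\nu\rho_i=\sum_{i<n}(\epsilon-a_i)_+(a_{i+1}-a_i)\le\int_0^\infty(\epsilon+\nu-a)_+\,da=\frac{(\epsilon+\nu)^2}{2}.$$
The inequality uses $0\le a_{i+1}-a_i\le\nu$.

Next, we bound the measure of all inputs. We have
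$$\int_E(y-\epsilon)_+\,dy\ge\frac12-\epsilon-\frac1M\ge\frac12\Big(1-\frac3M\Big).$$
Since $w_i\ge(1-1/M)(1-d_i/\theta)$, the sum of $\nu w_i$ over the indices that we use is at least
$$\sum_{i<n}\nu\Big[\Big(1-\frac1M\Big)\Big(1-\frac{d_i}{\theta}\Big)-\frac\Delta M\Big].$$
As $n\to\infty$, this tends to $(1-1/M)\kappa-\lambda\Delta/M$, which is at least $(1-3/M)\kappa$ by (1).

By Lemma 3(a), the intervals of the $2^k$ branches cover every input at least $V$ times. Letting $n\to\infty$, so that $\nu\to0$, we obtain
$$2^k\epsilon^2\ge V(1-3/M)^2\kappa,$$
as required. ∎

### 4.3 Comparison of the bounds

Up to factors that tend to 1, Theorems 8 and 9 differ only in that the first involves $\mu$ and the second involves $L$. Lemma 1(a) thus gives our main result.

**Theorem 10.** For every fixed $H\ge0$, as $L/(1+\ln\theta)\to\infty$ and uniformly in $\theta>1$,
$$\mathrm{Cr}(k,H)=1+(1+o(1))\sqrt{\frac{\ln\theta-1+1/\theta}{L}}.$$

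For error-free advice, fixed $\theta$ and $\epsilon\to0$, it follows that ratio $1+\epsilon$ takes exactly $\lceil\log_2(\kappa/\epsilon^2)+o(1)\rceil$ bits.

## 5 Arbitrary tolerance

If $H$ is a large fraction of $k$, then $\mu$ can be exponentially smaller than $L$, and Theorem 9 is no longer tight. We then use a family of inputs in which no two can be served by the same branch. This loses a constant factor, but allows a direct reduction from the game.

**Theorem 11 (Appendix).** For all $\theta>1$ and $0\le H\le k$,
$$\mathrm{Cr}(k,H)-1=\begin{cases}\Theta\big(\sqrt{\kappa/\mu}\,\big),&\text{if }\mu>\lambda,\\[2pt]\Theta\big(\ell(\lfloor\lambda\rfloor+1)\big),&\text{if }\mu\le\lambda,\end{cases}$$
where the implied constants are absolute.

Together with Lemma 1(b), this determines the rate of convergence. For fixed $\theta$ and fixed $\tau<1/3$,
$$\mathrm{Cr}(k,\lfloor\tau k\rfloor)=1+2^{-kC(\tau)/2+o(k)}.$$
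In contrast, if $H\ge k/3$, then Theorem 5(iii) shows that no number of queries brings the ratio below $2-\theta^{-1/2}$.

## 6 Robustification

Following [1, 2], an algorithm is *$r$-robust* if each of its branches has competitive ratio at most $r$ on all inputs. Let $\mathrm{Cr}_r(k,H)$ be the infimum of the ratios of such algorithms when at most $H$ responses are wrong.

With unlimited advice, mixing an optimal packing with the $(1+\lambda)$-competitive algorithm, as in [8], gives ratio $r/(r-\lambda)$; see also [4, 13] for related tradeoffs. Our contribution is the amount of advice that is needed to approach this value.

**Theorem 12 (Appendix).** Fix $\theta>1$ and $r>1+\ln\theta$. As $\mu=\mu(k,H)\to\infty$,
$$\mathrm{Cr}_r(k,H)=\frac{r}{r-\ln\theta}+e^{-\Theta(\mu)},$$
where the implied constants depend only on $\theta$ and $r$.

Thus $\log_2\log(1/\epsilon)+O(1)$ error-free bits are necessary and sufficient to come within $\epsilon$ of the limit, as opposed to $2\log_2(1/\epsilon)+O(1)$ bits without robustness. The reason is that the limit is forced only by ramps that climb all the way to $\theta$. Other inputs leave some slack, so the advice needs to be precise only near the top of the range.

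## A Appendix

### A.1 Omitted material of Section 5

*Proof of Theorem 11.* If $\mu\le\lambda$, then $\ell(\lfloor\lambda\rfloor+1)\ge2$, and the claim follows from Theorem 5(ii). Suppose then that $\mu>\lambda$, so that $\ell(\lfloor\lambda\rfloor+1)=1$ and $\kappa/\mu<1$.

**Upper bound.** Let $K=2\cdot12^4$. If $\mu\ge K(1+\lambda)$, we apply Theorem 8. Otherwise, (1) gives $\kappa/\mu\ge\Delta^2/(4K)$. The optimal ratio is at most 3 by Theorem 5(ii), and at most $\theta$ because $\mathrm{GR}_1$ is $\theta$-competitive. Hence
$$\mathrm{Cr}(k,H)-1\le\min\{2,\theta-1\}\le3\Delta=O\big(\sqrt{\kappa/\mu}\,\big).$$

**Lower bound.** Consider an algorithm of ratio $c$, and let $\epsilon=2(c-1)$, which is positive by Theorem 5(i). Since $\kappa/\mu<1$, we may assume that $\epsilon\le1/8$.

Take the ramps of base $e^{8\epsilon}$ with $d_i\le\sqrt\theta$. There are at least $\lambda/(16\epsilon)$ of them. Follow $\sigma_i$ by one item of density $(1+\Delta/2)d_i$ and size $1-y$, where
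$$y\in\{1/2+4t\epsilon/\Delta:\ t=0,1,\dots\}\cap[1/2,1).$$
This density is at most $\theta$, since $1+\Delta/2\le1+\lambda/2\le\sqrt\theta$. There are at least $\Delta/(8\epsilon)$ values of $y$, and each input has $\mathrm{OPT}=B(d_i)\le2d_i$.

Suppose that a branch serves the input $(i,y)$, leaving free space $f$ and rejecting an amount $J_1$ of the final item. By (2),
$$f+a_i+J_1\Delta/2\le\epsilon,\qquad y=u_i+f-J_1.$$
Thus $y\in[u_i-2\epsilon/\Delta,\ u_i+\epsilon]$. This interval has length less than $4\epsilon/\Delta$, so the branch serves no other input with the same $i$.

Moreover, $\rho_i=u_i-a_i\ge y-\epsilon\ge3/8$. By (4), every $j>i$ satisfies
$$a_j\ge\tfrac38(1-e^{-8\epsilon})\ge\tfrac32\epsilon,$$
so the branch serves no input with a longer ramp.

It follows that no branch serves two of the inputs. By Lemma 3(b) and (1),
$$\mu\ge\frac{\lambda\Delta}{128\epsilon^2}\ge\frac{\kappa}{128\epsilon^2},$$
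and therefore $c-1\ge\frac1{23}\sqrt{\kappa/\mu}$. ∎

### A.2 Omitted material of Section 6

*Proof of Theorem 12.* Let $\gamma=1-\lambda/r$ and $\zeta=(\gamma-1/r)/2>0$. It suffices to show that $\gamma-1/\mathrm{Cr}_r(k,H)=e^{-\Theta(\mu)}$.

**Lower bound.** Suppose that an $r$-robust algorithm has ratio at most $c=1/(\gamma-\epsilon)$, where $0<\epsilon\le\zeta$. Choose an integer $K\ge2$, depending only on $\theta$ and $r$, so large that
$$\Big(\frac1r+\zeta\Big)\big(1-e^{-(1-1/K)x}\big)-\frac xr\ge\frac{\zeta x}{2}\qquad\text{for all } 0\le x\le\frac\lambda K.$$

Take base $\theta^{1/n}$, with $n$ a multiple of $K^{\mu+1}$. Consider the $\mu+1$ ramps that end at the densities $\theta\exp(-\lambda K^{-t})$, for $t=1,\dots,\mu+1$. By Lemma 3(b), some branch serves two of them, say $\sigma_i$ and $\sigma_j$ with $i<j$. Put $x=\ln(\theta/d_i)$. Then $\lambda K^{-\mu}\le x\le\lambda/K$ and $d_i/d_j\le e^{-(1-1/K)x}$.

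Robustness gives $\rho_t\ge1/r$ for all $t$. Hence, by (4),
$$a_i\ge i\nu/r\ge(\lambda-x-\lambda^2/n)/r.$$
Since the profit never decreases, $\rho_t\ge\rho_id_i/d_t$ for $t\ge i$. Summing (4) then gives $a_j-a_i\ge\rho_i(1-d_i/d_j)$. As $\rho_i,\rho_j\ge\gamma-\epsilon\ge1/r+\zeta$, we obtain
$$1\ge\rho_j+a_j\ge\gamma-\epsilon+\frac{\lambda-x-\lambda^2/n}{r}+\Big(\frac1r+\zeta\Big)\Big(1-\frac{d_i}{d_j}\Big)\ge1-\epsilon-\frac{\lambda^2}{rn}+\frac{\zeta x}{2}.$$
Letting $n\to\infty$ gives $\epsilon\ge\zeta\lambda K^{-\mu}/2$. Therefore
$$\gamma-1/\mathrm{Cr}_r(k,H)\ge\min\{\zeta,\ \zeta\lambda K^{-\mu}/2\}.$$

**Upper bound.** For $0<\epsilon<\gamma/2$, we construct $O(\log(1/\epsilon))$ online algorithms, each $r$-competitive, such that on every input one of them has profit at least $(\gamma-\epsilon)\mathrm{OPT}$. This suffices, since the queries can select among $\mu$ algorithms, and every branch can be taken to be one of them.

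Let $q_0(d)=(1+\ln d)/r$. Then $\int_1^pq_0=p\ln p/r$ and $q_0(\theta)=1-2\zeta$. For a given input, let $\hat d$ be the least $d\in[1,\theta]$ with $Y(d)\ge q_0(d)$; it exists by right-continuity. Fix an integer $T\ge\max\{8r,1/(2\zeta)\}$, and let $x_0=\min\{\lambda,\ln(1+r/T)\}$. We use two families, depending on $\hat d$.

*Inputs with $\hat d\ge\theta e^{-x_0}$.* Working down from $\theta$, divide $[\theta e^{-x_0},\theta]$ into intervals $[p,p']$ such that
$$\ln(p'/p)\le\frac{x}{2r}+\epsilon,\qquad\text{where } x=\ln(\theta/p'),$$
with equality except possibly in the last interval. There are $O(\log(1/\epsilon))$ intervals. For each of them, and each multiple $y$ of $1/T$ in $[q_0(p)+1/T,\,1]$, we include the algorithm $A_q$ with
$$q=q_0\ \text{ on }[1,p),\qquad q=y\ \text{ on }[p,p'],\qquad q=1\ \text{ on }(p',\theta].$$

We first check robustness. The function $v(d)=dq(d)-R(d)$ is non-decreasing, because $q$ is. It equals $d/r$ for $d<p$, and $v(p)\ge p/r+p/T\ge\theta/r$. Hence $v(d)\ge d/r$ for all $d$. If $A_q$ rejects anything, Lemma 6(a) provides a $d$ with
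$$B(d)-\mathrm{ALG}\le d-v(d)\le(1-1/r)\,d.$$
By (3), $A_q$ is $r$-competitive.

Now suppose that $\hat d\in[p,p']$, so that $Y(p')\ge Y(\hat d)\ge q_0(p)$. Choose the least permitted $y$ with $y\ge Y(p')$. Then $y-Y(p')\le2/T\le1/(4r)$.

We have $q\ge Y$ everywhere. By Lemma 6(a), the algorithm therefore either accepts everything, and is optimal, or fills the knapsack. In the latter case we apply Lemma 6(b) at $p'$. Since $x\le1/8$, we have $\theta-p'\le2xp'$, and thus
$$\frac{B(p')-\mathrm{ALG}}{p'}\le\frac{\lambda-x}{r}+\ln\frac{p'}{p}+\frac{2x}{4r}\le\frac\lambda r+\epsilon.$$
By (3), the profit is at least $(\gamma-\epsilon)\mathrm{OPT}$.

*Inputs with $\hat d<\theta e^{-x_0}$.* Choose $0<\xi\le x_0/2$ with $e^\xi-1\le r\zeta$. Then choose $0<\epsilon_0\le\min\{\Delta/144,\ x_0/4\}$ with $2\epsilon_0\le(e^{-\xi}-1+\xi)/r$. Consider the quotas $q_j$ of Section 4.1.1, with parameters $M=12$ and $\epsilon_0$. Their number does not depend on $\epsilon$.

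Put $p_j=\exp(z_j+\pi\epsilon_0/2)\ge1$. For each $j$ with $p_je^\xi\le\theta$, we include the mixture that gives:

- weight $1/r$ to $\mathrm{GR}_1$;
- weight $dx/r$ to $\mathrm{GR}_{e^x}$, for $x\in[0,\lambda]\setminus[\ln p_j,\ \ln p_j+\xi]$;
- the remaining weight $\omega=2\zeta+\xi/r$ to $A_{q_j}$.

Let $F(t)=\min\{1,S(t)\}$. On every input, $\mathrm{GR}_t$ earns at least $tF(t)$, and $\mathrm{GR}_1$ earns at least $\int_0^1F$. The greedy algorithms therefore contribute at least $(\mathrm{OPT}-I)/r$, where $I=\int_{p_j}^{p_je^\xi}F(t)\,dt$. Since $F$ is non-increasing,
$$I\le(e^\xi-1)\,p_jF(p_j)\qquad\text{and}\qquad I\le(1-e^{-\xi})\,\mathrm{OPT}. \tag{7}$$

The quota $q_j$ is 0 below $p_j/2$, and is 1 from $p_j$ on. Hence $A_{q_j}$ either accepts all items of density greater than $p_j$, or fills the knapsack with items of density at least $p_j/2$. Its contribution is thus at least $\omega p_jF(p_j)/2\ge\zeta p_jF(p_j)\ge I/r$, by the first bound in (7). This shows that the mixture is $r$-competitive.

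Last, consider an input with $\hat d<\theta e^{-x_0}$, and let $j$ be its index. Since $b_j(\hat d)\ge Y(\hat d)>0$, we have $z_j<\ln\hat d+\epsilon_0^2$. Therefore $p_je^\xi\le\hat d\,e^{2\epsilon_0+\xi}\le\theta$, and the mixture for $j$ was included. By Lemma 7 and the second bound in (7), its profit is at least
$$\Big(\frac{e^{-\xi}}{r}+\omega(1-2\epsilon_0)\Big)\mathrm{OPT}\ \ge\ \Big(\gamma+\frac{e^{-\xi}-1+\xi}{r}-2\epsilon_0\Big)\mathrm{OPT}\ \ge\ \gamma\,\mathrm{OPT}.\qquad∎$$
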